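# The Geometry of Transductive Information Gain: Theory and Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

Transductive active learning uses observations from a sample space $\mathcal S$ to learn a function on a target space $\mathcal A$. Its guarantees depend on the information capacity $\gamma_{\mathcal A,\mathcal S}(n)$, which is usually estimated by discarding the targets. We determine how this capacity depends on the relative position of the two sets, for every Matérn prior. Our main result expresses the information gain of any design about any target space as an explicit geometric integral, up to constants that depend only on the prior. The resulting capacity grows with the dimension of the *contact* between $\mathcal A$ and $\mathcal S$, and it can be polynomial when they share a single point. We also show that exchanging $\mathcal A$ and $\mathcal S$ changes the capacity by at most a constant factor, and that the information gain is within a constant factor of an explicit submodular function.

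## 1 Introduction

A learner often cannot observe a function where it has to predict it. Hübotter et al. (2024) study this situation as *transductive active learning*: the learner samples in $\mathcal S$ to reduce its uncertainty on $\mathcal A$. Their convergence rates involve $\gamma_{\mathcal A,\mathcal S}(n)$, the most information that $n$ samples from $\mathcal S$ can carry about the function on $\mathcal A$.

They point out that this capacity can be much smaller than the classical maximum information gain $\gamma_n$. Their explicit rates nevertheless come from $\gamma_{\mathcal A,\mathcal S}(n)\le\gamma_n$. That bound cannot tell whether the two sets overlap, touch, or lie far apart. This leads to the question:

> *How much information passes from a sample space to a target space, and which feature of their geometry decides it?*

**Why volume and dimension are not enough.** Consider two squares in the plane that share a corner, and two discs that are tangent. All four sets are two-dimensional, and each pair meets in one point. Under a Matérn prior of smoothness $\nu$, we will see that the capacity is of order $\log n$ for the squares and $n^{1/(4\nu+1)}$ for the discs.

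This paper makes the following contributions.

- **Theory (Section 3).** We give a two-sided formula for the information gain of an arbitrary design about an arbitrary target space. It holds for all dimensions, smoothness parameters and noise levels, with no regularity assumption on the sets and no logarithmic gap. Optimizing it determines $\gamma_{\mathcal A,\mathcal S}(n)$ for all $\mathcal A$, $\mathcal S$ and $n$. The sharp rate for $\gamma_n$ (Janz et al., 2026) is the case where both sets are the whole domain.
- **Applications.** We compute capacities from a contact dimension and quantify the benefit of directed sampling (Section 4). We then bound the synergy between data sets and obtain a constant-factor selection rule that needs no submodularity assumption (Section 5).

## 2 Problem Setting

Let $\mathcal X=[0,1]^d$, and let $\mathcal A,\mathcal S\subseteq\mathcal X$ be nonempty and compact. They may be finite. Let $f$ be a centered stationary Gaussian process with the Matérn kernel of smoothness $\nu>0$,

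$$k(z)=(2\pi)^{-d}\int \frac{e^{i\omega\cdot z}}{P(\omega)}\,d\omega,\qquad P(\omega)=c_0(\kappa^2+|\omega|^2)^s,\qquad s=\nu+\tfrac d2,$$

where $c_0,\kappa>0$. This kernel is continuous and strictly positive. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $d,\nu,\kappa,c_0$. We write $B(x,h)$ for the closed Euclidean ball and $\operatorname{dist}_{\mathcal A}(x)$ for the distance from $x$ to $\mathcal A$.

A *design* $X$ is a finite list of sites $z_i\in\mathcal X$, possibly repeated, with noise variances $\rho_i^2>0$. It yields the observations $y_X=(f(z_i)+\varepsilon_i)_i$, where the $\varepsilon_i\sim\mathcal N(0,\rho_i^2)$ are independent of each other and of $f$. Its *precision measure* is

$$\mu_X(B)=\sum_{i:\,z_i\in B}\rho_i^{-2},$$

with total mass $|\mu_X|$.

**Information gain and capacity.** The information gain of $X$ about $\mathcal A$ is

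$$\psi_{\mathcal A}(X)=\mathrm I(f_{\mathcal A};y_X).$$

For infinite families, mutual information means the supremum over finite subfamilies. The decision rule ITL of Hübotter et al. (2024) maximizes $\psi_{\mathcal A}$ greedily. For a common noise variance $\rho^2$, the information capacity is

$$\gamma_{\mathcal A,\mathcal S}(n)=\sup\{\psi_{\mathcal A}(X): X\text{ has at most }n\text{ observations, all in }\mathcal S\},$$

and $\gamma_n=\gamma_{\mathcal X,\mathcal X}(n)$.

## 3 Main Results

### 3.1 The Information Gain of a Design

The features of $f$ at length scale $h$ have amplitude about $h^\nu$. Averaging the observations in $B(x,h)$ leaves noise of variance $1/\mu_X(B(x,h))$. Comparing the two suggests the following definition.

**Definition 3.1 (Resolution).** The resolution of a nonempty design $X$ at $x\in\mathbb R^d$ is

$$h_X(x)=\min\{h>0:\ h^{2\nu}\mu_X(B(x,h))\ge1\}.$$

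**Theorem 3.2 (Information gain).** *For every $\mathcal A$ and every design with $|\mu_X|\ge1$,*

$$\psi_{\mathcal A}(X)\ \asymp\ V_{\mathcal A}(X):=\int_{\mathcal X}\frac{dx}{\max\{\operatorname{dist}_{\mathcal A}(x),\,h_X(x)\}^d}.\tag{1}$$

*For every $\mathcal A$ and every design, with no condition on $|\mu_X|$,*

$$\psi_{\mathcal A}(X)\ \asymp\ W_{\mathcal A}(X):=\int_{\mathcal X}\int_{\operatorname{dist}_{\mathcal A}(x)}^{2\sqrt d}\min\{1,\,h^{2\nu}\mu_X(B(x,h))\}\,\frac{dh}{h^{d+1}}\,dx.\tag{2}$$

Informally, the integrals count the cells, over all dyadic scales, that lie near a target and are resolved by the data. Each cell is worth a constant amount of information on average. The constants do not depend on the number of observations, their spacing, their noise levels, or the target space.

**Proof ideas.** For the upper bound, we deform the prior so that its correlation length shrinks to zero. Shared information is lost only at points about which both the targets and the data are informative.

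For the lower bound, we pair targets with nearby observations. When $\nu>1$, large-scale trends can make the two members of a pair differ by more than the fine-scale signal they share. We show that Taylor polynomials at a small random set of centers account for these trends at many more pairs than they have coefficients. Full proofs are in Appendix A.

### 3.2 The Information Capacity

For $h\ge0$, let

$$\Lambda(h)=\int_{\mathcal X}\frac{dx}{\max\{h,\operatorname{dist}_{\mathcal A}(x),\operatorname{dist}_{\mathcal S}(x)\}^d}.$$

For $n\ge1$, the equation $\Lambda(h)=nh^{2\nu}$ has a unique solution $h_n\in(0,1]$.

**Theorem 3.3 (Capacity).** *For all $\mathcal A$, $\mathcal S$ and $n\ge1$,*

$$\gamma_{\mathcal A,\mathcal S}(n)\ \asymp\ \Lambda(h_n)\ \asymp\ \inf_{h>0}\{\Lambda(h)+nh^{2\nu}\},$$

*with constants that may also depend on $\rho$. Moreover, $\mathrm I(f_{\mathcal A};f_{\mathcal S})\asymp\Lambda(0)$, where both sides may be infinite.*

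The proof gives a design of optimal order. It splits the budget equally over a net in $\mathcal S$ whose spacing near $x$ is about $\max\{h_n,\operatorname{dist}_{\mathcal A}(x)\}$. The last statement shows that smoothness affects the total information shared by two sets only through constants.

## 4 Contact Between Target and Sample Space

Define the *contact number* at scale $h$ by

$$N(h)=h^{-d}\operatorname{vol}\{x\in\mathcal X:\operatorname{dist}_{\mathcal A}(x)\le h,\ \operatorname{dist}_{\mathcal S}(x)\le h\}.$$

We say that the pair has *contact dimension* $\alpha$ if $N(h)\asymp h^{-\alpha}$ for $0<h\le1$, with constants that may depend on the pair. Fubini's theorem gives $\Lambda(h)=d\int_h^\infty N(u)\,du/u$. Hence $\Lambda(h)\asymp h^{-\alpha}$ if $\alpha>0$, and $\Lambda(h)\asymp\log(e/h)$ if $\alpha=0$.

**Corollary 4.1.** *A pair of contact dimension $\alpha$ satisfies*

$$\gamma_{\mathcal A,\mathcal S}(n)\asymp\begin{cases}n^{\alpha/(2\nu+\alpha)},&\alpha>0,\\ \log(en),&\alpha=0.\end{cases}$$

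The table lists examples for $d\ge2$. Boxes are axis-parallel.

| Position of $\mathcal A$ and $\mathcal S$ | $\alpha$ | Order of $\gamma_{\mathcal A,\mathcal S}(n)$ |
|---|---|---|
| Intersection of positive volume | $d$ | $n^{d/(2\nu+d)}$ |
| Boxes meeting in a $j$-dimensional face, $j\ge1$ | $j$ | $n^{j/(2\nu+j)}$ |
| Externally tangent balls | $(d-1)/2$ | $n^{(d-1)/(4\nu+d-1)}$ |
| Boxes meeting in a corner | $0$ | $\log n$ |

For tangent balls, the set defining $N(h)$ is a lens of thickness of order $h$ and radius of order $\sqrt h$. If two boxes sharing a $(d-1)$-dimensional face are pulled apart by a small gap $g$, then $\Lambda(h)\asymp\max\{h,g\}^{1-d}$. Their capacity is therefore of order $\min\{n^{(d-1)/(2\nu+d-1)},\,g^{1-d}\}$, uniformly in $g$.

Under their assumptions, Hübotter et al. (2024) bound the posterior variance of ITL on $\mathcal A\cap\mathcal S$ by $C'\gamma_{\mathcal A,\mathcal S}(n)/n$, where $C'$ does not depend on the sets. For $\alpha>0$, this bound is now $O(n^{-2\nu/(2\nu+\alpha)})$, uniformly over finite subsets of the pair.

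**Does it matter which set is sampled?** The definition of capacity treats the sets differently, since targets enter exactly and samples are few and noisy. The function $\Lambda$, however, is symmetric in them. It also does not depend on $\mathcal S$ when $\mathcal A\subseteq\mathcal S$.

**Corollary 4.2 (Reciprocity).** *Uniformly in $\mathcal A$, $\mathcal S$ and $n$,*

$$\gamma_{\mathcal A,\mathcal S}(n)\asymp\gamma_{\mathcal S,\mathcal A}(n).$$

*If $\mathcal A\subseteq\mathcal S$, then $\gamma_{\mathcal A,\mathcal S}(n)\asymp\gamma_{\mathcal A,\mathcal A}(n)$.*

Thus, when the targets can be observed, access to other points raises the capacity by at most a constant factor.

**How much does directed sampling save?** Let $\mathcal S$ be a full-dimensional box or ball, and let $X$ be a regular grid of about $n$ points in it. Counting grid points gives $h_X\asymp\max\{\operatorname{dist}_{\mathcal S},n^{-1/(2\nu+d)}\}$ on $\mathcal X$. For contact dimension $\alpha>0$, Theorem 3.2 yields $\psi_{\mathcal A}(X)\asymp n^{\alpha/(2\nu+d)}$. To collect $b$ nats, the grid needs order $b^{(2\nu+d)/\alpha}$ samples, whereas the best design needs order $b^{(2\nu+\alpha)/\alpha}$.

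**Does the kernel matter?** Yes. Under a Matérn prior, disjoint compact sets have bounded capacity. Appendix B shows that this fails for the Gaussian kernel and for the $\ell_1$-Laplace kernel, the two kernels compared experimentally by Hübotter et al. (2024).

## 5 Synergies and Data Selection

The main convergence theorem of Hübotter et al. (2024) assumes that the objective is submodular. They also exhibit Gaussian variables for which two observations together are arbitrarily more informative than the sum of their separate contributions. Matérn priors exclude such unbounded synergy.

**Corollary 5.1.** *There are constants $c,C>0$, depending only on the prior, with the following properties.*

1. *For every $\mathcal A$ and any number of designs with independent noise,*
$$\psi_{\mathcal A}(X_1\cup\dots\cup X_m)\le C\sum_{j=1}^m\psi_{\mathcal A}(X_j).$$
2. *Take any finite pool of possible observations, with arbitrary noise variances. If $X_n$ results from $n$ greedy steps on $W_{\mathcal A}$, then*
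$$\psi_{\mathcal A}(X_n)\ge c\max_{|X|\le n}\psi_{\mathcal A}(X),$$
*where the maximum is over subsets of the pool.*

*Proof.* The integrand of (2) is a nondecreasing concave function of a nonnegative additive function of $X$. So $W_{\mathcal A}$ is monotone and submodular, and it vanishes on the empty design. It is therefore subadditive, and greedy maximization attains a $(1-1/e)$ fraction of its optimum (Nemhauser et al., 1978). Apply (2) to both statements. ∎

The rule in part 2 uses only distances, noise levels and $\nu$. Its guarantee does not deteriorate as the noise vanishes.

## 6 Related Work

**Maximum information gain.** Srinivas et al. (2010) used $\gamma_n$ to analyze Gaussian process bandits. Matérn bounds were refined by Vakili et al. (2021) and Iwazaki (2025), and Janz et al. (2026) obtained the sharp order $n^{d/(2\nu+d)}$. Iwazaki (2025) exploits the smaller information gain of concentrated designs, and Wang (2026) gives an upper bound for designs in a small ball. Takhanov (2026) studies intrinsic dimensions in kernel learning. These works do not separate targets from samples. Even for $\mathcal A=\mathcal X$, Theorem 3.2 goes beyond a worst-case rate, since it evaluates every individual design from both sides.

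**Information between regions.** Gelfand and Yaglom (1959) expressed Gaussian mutual information through canonical correlations. Norros and Saksman (2009) estimate it for the increments of fractional Brownian motion on distant intervals. Area laws for local lattice models are well known (Wolf et al., 2008). Schröfl and Floerchinger (2024) show that for the Markovian free field only the boundaries of two separated regions matter. The case $\alpha=d-1$ of Corollary 4.1 is an area law under a sampling budget, and it needs no Markov property. We know of no earlier two-sided estimate for arbitrary sets.

**Greedy design.** Information gain is submodular under suitable conditional independence, but not in general (Krause and Guestrin, 2005). Das and Kempe (2018) give guarantees in terms of a submodularity ratio, and Mussmann (2026) bounds the risk of greedy variance-based design. Corollary 5.1 instead compares the objective with an exactly submodular function.

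**Techniques.** The resolution $h_X$ resembles the critical radius for Schrödinger operators (Shen, 1995) and design-dependent regression bandwidths (Gaïffas, 2009). Lemma A.3 is a Gaussian form of the I-MMSE identity (Guo et al., 2005), used in the manner of stochastic localization (Eldan, 2020; El Alaoui and Montanari, 2022). Integrals like (1) measure the size of graded meshes (Ruppert, 1995), and Lemma A.5 adapts an incremental estimate from that literature (Sheehy, 2012). Lemma A.6 uses backwards analysis (Seidel, 1993).

## 7 Conclusion

For Matérn priors, the information that a design carries about a target space is determined up to constants by two lengths: the distance to the targets and the local resolution of the data. This gives the order of the transductive capacity for every pair of compact sets.

Our constants depend on the dimension and the kernel parameters, and we have not optimized them. The estimates concern total information gain. They do not control individual marginal gains, so they do not describe the trajectory of ITL.

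# Appendices

## A Proofs

Appendix A.1 collects preliminary estimates. Appendices A.2 and A.3 prove the two directions of (1). Appendix A.4 proves (2), and Appendix A.5 proves Theorem 3.3. We abbreviate $\mu=\mu_X$, $\psi=\psi_{\mathcal A}(X)$, $V=V_{\mathcal A}(X)$, $W=W_{\mathcal A}(X)$, and

$$r(x)=\max\{\operatorname{dist}_{\mathcal A}(x),h_X(x)\}.$$

### A.1 Preliminaries

We use three standard facts.

- The reproducing kernel Hilbert space (RKHS) of a kernel with Fourier transform $1/P$ has squared norm $(2\pi)^{-d}\int|\hat u|^2P$. For $k$, this norm is equivalent to the Sobolev norm of $H^s(\mathbb R^d)$.
- $H^s$ is a complex interpolation space between $L^2$ and $H^{\lceil s\rceil}$. In particular, multiplication by a function with bounded derivatives up to order $\lceil s\rceil$ is bounded on $H^s$, with norm controlled by those bounds.
- For $x\in\mathcal X$ and $h\le\sqrt d$, we have $\operatorname{vol}(B(x,h)\cap\mathcal X)\gtrsim h^d$.

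**Lemma A.1.** $\min\{1,|\mu|\}\lesssim\psi\le\frac12k(0)|\mu|$. *The upper bound holds for any stationary kernel.*

*Proof.* By data processing and Hadamard's inequality, $\psi\le\frac12\sum_i\log(1+k(0)/\rho_i^2)\le\frac12k(0)|\mu|$.

For the lower bound, let $\bar y$ be the precision-weighted mean of the observations and let $a\in\mathcal A$. Then $\operatorname{Var}\bar y\le k(0)+1/|\mu|$ and $\operatorname{Cov}(f(a),\bar y)\ge\min_{|z|\le\sqrt d}k(z)>0$. Now use $\psi\ge\frac12\operatorname{Cor}(f(a),\bar y)^2$. ∎

Until Appendix A.4 we assume $|\mu|\ge1$. Both $h_X$ and $r$ are $1$-Lipschitz on $\mathbb R^d$ and at least $|\mu|^{-1/(2\nu)}$. On $\mathcal X$ we have $r\le\sqrt d$, so $V\gtrsim1$. Define

$$G=\{x\in\mathbb R^d:h_X(x)>\operatorname{dist}_{\mathcal A}(x)\},\qquad E=\{z\in\mathcal X:h_X(z)\ge r(z)/3\}.$$

**Lemma A.2.**

1. *If $x\in G$ and $z\in\mathcal X\cap B(x,r(x)/2)$, then $z\in E$ and $r(z)\ge r(x)/2$.*
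2. $\int_E r^{2\nu}\,d\mu\lesssim V$.

*Proof.* In part 1 we have $h_X(x)=r(x)$. Hence $r(z)\ge h_X(z)\ge r(x)/2$ and $r(z)\le3r(x)/2$.

For part 2, let $z\in E$ and $x\in B(z,r(z)/8)$. Then $\frac78r(z)\le r(x)\le\frac98r(z)$, and

$$|x-z|\le\tfrac17r(x)\le\tfrac9{56}r(z)<\tfrac5{24}r(z)\le h_X(x).$$

By the definition of $h_X$, every such $x$ satisfies $\mu(B(x,r(x)/7))<(r(x)/7)^{-2\nu}$. Fubini's theorem gives

$$\int_Er^{2\nu}d\mu\lesssim\int_E\int_{\mathcal X\cap B(z,r(z)/8)}r(x)^{2\nu-d}\,dx\,\mu(dz)\le7^{2\nu}\,V.\qquad∎$$

### A.2 Upper Bound in (1)

Passing to a subset of $\mathcal A$ can only decrease $V$, so we may assume that $\mathcal A$ is finite.

For $t\ge0$, let $k_t$ be the kernel with Fourier transform $1/(P+t)$, and let $\|\cdot\|_t$ be its RKHS norm. Let $Y$ be a finite vector of exact or noisy observations at sites $z_i$, with covariance matrix $\Sigma_Y$ under the prior $k_t$. The variance of $f(x)$ explained by $Y$ is

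$$\Delta_t(x;Y)=v^\top\Sigma_Y^{-1}v,\qquad v_i=k_t(z_i-x).$$

**Lemma A.3 (Localization).**

$$\psi\le\frac12\int_0^\infty\int_{\mathbb R^d}\min\{\Delta_t(x;f_{\mathcal A}),\Delta_t(x;y_X)\}\,dx\,dt.$$

*Proof.* Plancherel's theorem gives $\partial_tk_t(z-z')=-\int k_t(z-x)k_t(z'-x)\,dx$. Hence

$$\partial_t\log\det\Sigma_Y=-\int\Delta_t(x;Y)\,dx.$$

Let $I_t$ be the mutual information of $f_{\mathcal A}$ and $y_X$ under $k_t$. Their joint covariance is positive definite, so the Gaussian determinant formula yields

$$-\partial_tI_t=\frac12\int\big[\Delta_t(x;f_{\mathcal A})+\Delta_t(x;y_X)-\Delta_t(x;f_{\mathcal A},y_X)\big]\,dx.$$

The last term in the bracket is at least each of the other two, so the bracket is at most their minimum. Finally, $I_0=\psi$, and $I_t\le\frac12k_t(0)|\mu|\to0$ by Lemma A.1. ∎

We reparametrize $t$ by the correlation length $\ell=(1+t)^{-1/(2s)}\in(0,1]$, so that $|dt|=2s\,\ell^{-2\nu-d-1}d\ell$.

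**Lemma A.4 (Distant observations explain little).** *Uniformly in $t$, we have $k_t(0)\lesssim\ell^{2\nu}$ and $\|k_t\|_{L^2}^2\lesssim\ell^{4\nu+d}$. For $R\ge\ell$,*

$$\Delta_t(x;y_X)\lesssim\ell^{2\nu}(\ell/R)^{2d}+\int_{B(x,R)}k_t(z-x)^2\,\mu(dz).$$

*If also $R\le\operatorname{dist}_{\mathcal A}(x)$, then $\Delta_t(x;f_{\mathcal A})\lesssim\ell^{2\nu}(\ell/R)^{2d}$.*

*Proof.* Write $k_t(z)=\ell^{2\nu}g(z/\ell)$. Then $\hat g=1/\tilde P$, where

$$\tilde P(\omega)=c_0(\kappa^2\ell^2+|\omega|^2)^s+1-\ell^{2s}\asymp(1+|\omega|^2)^s$$

uniformly in $t$. This proves the first two bounds. The same change of variables gives

$$\|\ell^{2\nu}w(\cdot/\ell)\|_t^2\asymp\ell^{2\nu}\|w\|_{H^s}^2.\tag{3}$$

For $1\le|\beta|\le d$, homogeneity and $d<2s$ imply

$$|\partial^\beta\tilde P|\lesssim(\kappa^2\ell^2+|\omega|^2)^{s-|\beta|/2}\lesssim\tilde P.$$

Hence $|\partial^\beta(1/\tilde P)|\lesssim1/\tilde P$, and so $\|z^\beta g\|_{H^s}\lesssim1$ for $|\beta|\le d$.

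Fix a smooth function $0\le\chi\le1$ that equals $1$ near the origin and is supported in the open unit ball. Writing $z^{(j)}$ for the coordinates of $z$, put

$$\eta_j(z)=(1-\chi(z))\,\frac{(z^{(j)})^d}{\sum_i(z^{(i)})^{2d}}.$$

These functions and all their derivatives are bounded. For $b\ge1$,

$$(1-\chi(z/b))\,g(z)=b^{-d}\sum_j\eta_j(z/b)\,(z^{(j)})^d\,g(z),$$

so the left side has $H^s$-norm $\lesssim b^{-d}$. Take $b=R/\ell$. By (3), the function

$$u(z)=\big(1-\chi((z-x)/R)\big)\,k_t(z-x)$$

satisfies $\|u\|_t^2\lesssim\ell^{2\nu}(\ell/R)^{2d}$.

For any weights $w_i$, the reproducing property gives

$$w^\top v=\Big\langle u,\sum_iw_ik_t(\cdot-z_i)\Big\rangle_t+\sum_iw_i\,(v_i-u(z_i)).$$

For $Y=y_X$, the Cauchy–Schwarz inequality then gives

$$(w^\top v)^2\le\Big(\|u\|_t^2+\sum_i\rho_i^{-2}(v_i-u(z_i))^2\Big)\,w^\top\Sigma_Yw.$$

Here $|v_i-u(z_i)|\le|v_i|$, and the difference vanishes when $|z_i-x|\ge R$. Taking $w=\Sigma_Y^{-1}v$ proves the bound for $y_X$. For $Y=f_{\mathcal A}$ all the differences vanish, so only $\|u\|_t^2$ remains. ∎

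*Proof that $\psi\lesssim V$.* If $\ell>r(x)/2$, use $\Delta_t\le k_t(0)$. Otherwise apply Lemma A.4 with $R=r(x)/2$, to $y_X$ if $x\in G$ and to $f_{\mathcal A}$ if $x\notin G$. The integrand of Lemma A.3 is then at most a constant times

$$\ell^{2\nu}\min\{1,(\ell/r(x))^{2d}\}+\mathbb 1\{x\in G,\ \ell\le r(x)/2\}\int_{B(x,r(x)/2)}k_t(z-x)^2\,\mu(dz).\tag{4}$$

The $t$-integral of the first term is

$$2s\int_0^1\min\{1,(\ell/r)^{2d}\}\,\ell^{-d-1}d\ell\lesssim\min\{r^{-d},r^{-2d}\}.$$

To integrate this over $x$, fold $[-1,2]^d$ onto $\mathcal X$ by reflections. Folding does not increase the distance to any point of $\mathcal X$, so it does not increase $r$. This region therefore contributes at most $3^dV$. Outside it, $r\ge\operatorname{dist}_{\mathcal X}\ge1$, and the contribution is $\lesssim1\lesssim V$.

In the second term of (4), Lemma A.2(1) gives $z\in E$ and $\ell\le r(z)$. Integrating first over $x$, then over $t$, and applying Lemma A.2(2), we bound its contribution by a constant times

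$$\int_E\int_0^{r(z)}\ell^{4\nu+d}\,\ell^{-2\nu-d-1}\,d\ell\,\mu(dz)\lesssim\int_Er^{2\nu}d\mu\lesssim V.\qquad∎$$

### A.3 Lower Bound in (1)

We first bound $V$ by a sum over a net. We then show that each separated subset of the net yields many linear combinations of targets that the data predict accurately.

Let $\theta=\frac12\min\{\nu,1\}$ and $L_0=2^{j_0}$, where the integer $j_0\ge3$ is chosen at the end. The implicit constants in Lemmas A.5–A.8 do not depend on $j_0$.

#### A.3.1 A net adapted to $r$

Choose $x_1,x_2,\dots$ successively, with $x_m$ minimizing $r$ over the compact set

$$\{x\in\mathcal X:\ |x-x_i|\ge L_0r(x)\text{ for all }i<m\}.$$

Stop when this set is empty. That happens after finitely many steps because $r$ is bounded below. The values $r_m=r(x_m)$ are nondecreasing. Put

$$g_1=\sqrt d,\qquad g_m=\min_{i<m}|x_m-x_i|\quad(m\ge2),\qquad\lambda_m=\frac{g_m}{r_m},\qquad T=\sum_m\log(1+\lambda_m).$$

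Note that $\lambda_m\ge L_0$ for $m\ge2$. Let $\mathcal T$ be the family of closed dyadic cubes $Q\subseteq\mathcal X$ that contain some $x_m$ with $r_m\le\operatorname{diam}Q$.

**Lemma A.5.** $V\lesssim(L_0+1)^d\,T$ *and* $|\mathcal T|\lesssim T$.

*Proof.* Let $\varrho(x)=\min_m(|x-x_m|+r_m)$. We show that $\int_{\mathcal X}\varrho^{-d}\lesssim T$ by inserting the points one at a time. The first contributes $\lesssim\log(1+\lambda_1)$.

For $m\ge2$, the nearest predecessor $x_i$ satisfies $|x-x_i|+r_i\le|x-x_m|+g_m+r_m$. Inserting $x_m$ therefore increases the integral by at most

$$\int_{\mathbb R^d}\big[(|z|+r_m)^{-d}-(|z|+r_m+g_m)^{-d}\big]dz=d\int_{r_m}^{r_m+g_m}\!\!\int_{\mathbb R^d}\frac{dz\,dv}{(|z|+v)^{d+1}}\lesssim\log(1+\lambda_m).$$

Given $x\in\mathcal X$, let $m$ be the first index with $|x-x_m|<L_0r(x)$. The point $x$ was available at step $m$, so $r_m\le r(x)$. Thus $\varrho\le(L_0+1)r$, which proves the first claim.

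If $x\in Q\in\mathcal T$, then $\varrho(x)\le2\operatorname{diam}Q$. Summing a geometric series gives

$$|\mathcal T|=\int_{\mathcal X}\sum_{Q\in\mathcal T:\,x\in Q}\frac{dx}{\operatorname{vol}Q}\lesssim\int_{\mathcal X}\varrho^{-d}\lesssim T.\qquad∎$$

For $L\ge8$, let $F_L=\{x_m:\lambda_m\ge L\}$. Since $r_m$ is nondecreasing, every $x\in F_L$ satisfies

$$Lr(x)\le\sqrt d\qquad\text{and}\qquad Lr(x)\le|x-x'|\quad\text{for all }x'\in F_L\setminus\{x\}.\tag{5}$$

#### A.3.2 Removing polynomial trends

**Lemma A.6 (Few centers serve many points).** *Let $F\subset\mathbb R^d$ be finite and $1\le m\le|F|$. There are disjoint sets $Z,J\subseteq F$ with $|Z|=m$ and $|J|\ge m\log(|F|/m)$ such that, for distinct $x,x'\in J$,*

$$|x-x'|\ge\tfrac12\max\{\operatorname{dist}_Z(x),\operatorname{dist}_Z(x')\}.$$

*Proof.* Order $F$ uniformly at random. The *parent* of a point is its nearest predecessor, with ties broken by a fixed order on $F$. Let $Z$ be the first $m$ points, and let $J$ be the later points whose parent lies in $Z$.

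Condition on the $i$-th point and on the set of its predecessors. This determines the parent, whose position is uniform on $\{1,\dots,i-1\}$. Hence

$$\mathbb E|J|=\sum_{i=m+1}^{|F|}\frac m{i-1}\ge m\log\frac{|F|}m.$$

Fix an order for which $|J|$ is at least this large. If $x'$ precedes $x$ and both lie in $J$, then $\operatorname{dist}_Z(x)\le|x-x'|$. The triangle inequality gives $\operatorname{dist}_Z(x')\le2|x-x'|$. ∎

Write $f(z)=\int e^{i\omega\cdot z}\zeta(d\omega)$ for the spectral representation. Its control measure is at most a constant times $|\omega|^{-2\nu-d}d\omega$. The mean-square derivatives $\partial^\beta f$ exist for $|\beta|<\nu$. If $\nu$ is an integer, we also need the truncated derivatives

$$\xi^\beta(z,D)=\int_{|\omega|\le1/D}(i\omega)^\beta e^{i\omega\cdot z}\,\zeta(d\omega),\qquad|\beta|=\nu.$$

**Lemma A.7 (Taylor remainder).** *Let $L\ge8$, $0<\delta\le D\le2^L\delta$, and $c,c'\in\mathbb R^d$ with $|c-c'|\le2D$. Define*

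$$\Pi(z)=\sum_{|\beta|<\nu}\partial^\beta f(c)\frac{(z-c)^\beta}{\beta!}+\sum_{|\beta|=\nu}\xi^\beta(c',D)\frac{(z-c)^\beta}{\beta!},$$

*where the second sum is empty for noninteger $\nu$. If $z,z'\in B(c,2\delta)$ and $|z-z'|\le2\delta/L$, then*

$$\operatorname{Var}\big[(f-\Pi)(z)-(f-\Pi)(z')\big]\lesssim\delta^{2\nu}L^{-2\theta}.$$

*Proof.* Translate so that $c=0$, and first suppose that $(c',D)=(0,\delta)$. Put $\tau=|\omega|\delta$ and $q=\lfloor\nu\rfloor$.

For $\tau\le1$, the spectral multiplier of $(f-\Pi)(z)$ is $e^{i\omega\cdot z}$ minus its Taylor polynomial of degree $q$. Its gradient on $B(0,2\delta)$ is $\lesssim|\omega|\tau^q$. The multiplier of the difference is therefore $\lesssim\tau^{q+1}/L$.

For $\tau>1$, we estimate the terms separately. The multiplier of the difference is $\lesssim(\tau/L)^\theta+L^{-1}\sum_{1\le j<\nu}\tau^j$.

Integrate the squares against $\delta^{2\nu}\tau^{-2\nu-1}d\tau$. The integrals converge because $q+1>\nu$, $\theta<\nu$ and $j<\nu$. This proves the claim in the special case.

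For general $(c',D)$ and integer $\nu$, we have

$$\operatorname{Var}[\xi^\beta(0,\delta)-\xi^\beta(c',D)]\lesssim\int_{|\omega|\le1/D}\frac{D^2|\omega|^2}{|\omega|^d}\,d\omega+\int_{1/D<|\omega|\le1/\delta}\frac{d\omega}{|\omega|^d}\lesssim L.$$

Also $|z^\beta-z'^\beta|^2\lesssim\delta^{2\nu}L^{-2}$ for $|\beta|=\nu$. Changing the coefficients thus adds a term of variance $\lesssim\delta^{2\nu}/L\le\delta^{2\nu}L^{-2\theta}$. ∎

#### A.3.3 Counting well-predicted directions

For each net point $x$, choose $a_x\in\mathcal A\cap B(x,r(x))$. Let $\bar y_x$ be the precision-weighted mean of the observations in $B(x,r(x))$. Since $r\ge h_X$,

$$\bar y_x=\int f\,d\pi_x+e_x,\qquad\operatorname{Var}e_x=\frac1{\mu(B(x,r(x)))}\le r(x)^{2\nu},\tag{6}$$

where $\pi_x$ is a probability measure on $B(x,r(x))$.

Let $\mathcal A'$ be the finite set of all the $a_x$. Let $\Sigma$ and $\Sigma'$ be the prior and posterior covariance matrices of $f_{\mathcal A'}$, and write the eigenvalues of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$ as $e^{-2\iota_i}$ with $\iota_i\ge0$. With $M(u)=\#\{i:\iota_i\ge u\}$,

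$$\psi\ge\mathrm I(f_{\mathcal A'};y_X)=\sum_i\iota_i=\int_0^\infty M(u)\,du.\tag{7}$$

By the min–max principle, $M(u)\ge m$ whenever $\operatorname{Var}(U\mid y_X)\le e^{-2u}\operatorname{Var}U$ on an $m$-dimensional subspace of the span of $f_{\mathcal A'}$.

**Lemma A.8.** *There are $c_1,C_1,C_2>0$ such that, for every integer $L\ge8$,*

$$M(\theta\log L-C_1)\ge c_1|F_L|-C_2T/L.$$

*Proof.* Let $p$ be the number of multi-indices with $|\beta|\le\nu$, let $K=e^{4p+2}$, and let $c_1=1/(2K)$. There is nothing to prove if $F_L$ is empty.

Suppose that $1\le|F_L|<K$, and take $x\in F_L$. The spectral representation gives $\operatorname{Var}(f(z)-f(z'))\lesssim|z-z'|^{2\theta}$. By (5) and (6), $\operatorname{Var}(f(a_x)-\bar y_x)\lesssim L^{-2\theta}$, while $\operatorname{Var}f(a_x)=k(0)$. This supplies one direction, which is enough.

Now suppose that $|F_L|\ge K$. Apply Lemma A.6 with $m=\lfloor|F_L|/K\rfloor\ge c_1|F_L|$, so that $|J|\ge(4p+2)m$. For $x\in J$, put $\delta_x=\operatorname{dist}_Z(x)$. By (5), $Lr(x)\le\delta_x\le\sqrt d$. For $w\in\mathbb R^J$, define

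$$U_w=\sum_{x\in J}w_x\delta_x^{-\nu}f(a_x).$$

*Step 1: the prior variance is large.* The open balls of radius $\delta_x/4$ around the points of $J$ are disjoint. Fix a smooth $\varphi$ that equals $1$ on $B(0,1/8)$ and is supported in the open ball of radius $1/4$. By disjointness,

$$\Big\|\sum_xb_x\,\varphi\Big(\frac{\cdot-x}{\delta_x}\Big)\Big\|_{H^j}^2\lesssim\sum_xb_x^2\,\delta_x^{d-2j}$$

holds for $j=0$ and $j=\lceil s\rceil$. By interpolation it also holds for $j=s$.

Taking $b_x=w_x\delta_x^\nu$ gives a function $u$ with RKHS norm $\lesssim|w|$ and $u(a_x)=w_x\delta_x^\nu$. The reproducing property yields

$$|w|^2=\sum_xw_x\delta_x^{-\nu}u(a_x)\lesssim|w|\,(\operatorname{Var}U_w)^{1/2}.$$

Hence $\operatorname{Var}U_w\gtrsim|w|^2$. In particular, $w\mapsto U_w$ is injective.

*Step 2: the trends span few dimensions.* Choose a residue class modulo $L$ such that at most $|\mathcal T|/L$ cubes of $\mathcal T$ have their dyadic level in that class. Mark these cubes and the root $\mathcal X$.

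Every $x\in J$ lies in a marked cube $Q_x$ with $\delta_x\le\operatorname{diam}Q_x\le2^L\delta_x$. To find it, start from a smallest dyadic cube containing $x$ with diameter at least $\delta_x$. This cube and its ancestors lie in $\mathcal T$, and we reach a marked one within $L-1$ steps.

Let $\Pi_x$ be the polynomial of Lemma A.7 with $\delta=\delta_x$, with $c$ a point of $Z$ nearest to $x$, and with $c'$ and $D$ the center and diameter of $Q_x$. Decompose

$$\delta_x^{-\nu}(f(a_x)-\bar y_x)=N_x+R_x,\qquad N_x=\delta_x^{-\nu}\int\big(\Pi_x(a_x)-\Pi_x(z)\big)\,\pi_x(dz).$$

Lemma A.7, Minkowski's inequality and (6) give $\operatorname{Var}R_x\le CL^{-2\theta}$. Each $N_x$ is a linear combination of derivatives at the centers in $Z$ and truncated derivatives attached to marked cubes. The $N_x$ therefore span a space of dimension at most

$$p\,(m+1+|\mathcal T|/L)\le2pm+p|\mathcal T|/L.$$

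*Step 3: the posterior variance is small.* The covariance matrix of $(R_x)_{x\in J}$ has trace at most $CL^{-2\theta}|J|$. At least $|J|/2$ of its eigenvalues are thus at most $2CL^{-2\theta}$. Intersect the span of the corresponding eigenvectors with $\{w:\sum_xw_xN_x=0\}$. The intersection has dimension at least

$$|J|/2-2pm-p|\mathcal T|/L\ \ge\ m-p|\mathcal T|/L\ \ge\ c_1|F_L|-C_2T/L,$$

where the last step uses Lemma A.5. For every $w$ in it, Step 1 gives

$$\operatorname{Var}(U_w\mid y_X)\le\operatorname{Var}\sum_xw_xR_x\le2CL^{-2\theta}|w|^2\lesssim L^{-2\theta}\operatorname{Var}U_w.\qquad∎$$

*Proof that $\psi\gtrsim V$.* Choose $j_0\ge3$, depending only on the prior, so that

$$\theta j\log2-C_1\ge\frac{\theta j}2\quad\text{for all }j\ge j_0,\qquad\text{and}\qquad 2C_22^{-j_0}\le\frac{c_1}{2(j_0+2)}.$$

If $\lambda_1<L_0$, then $r>\sqrt d/L_0$ on $\mathcal X$. In that case $V\le L_0^d$, and Lemma A.1 finishes the proof.

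Otherwise every $\lambda_m$ is at least $L_0$, and

$$\sum_{j\ge j_0}|F_{2^j}|=\sum_m\big(\lfloor\log_2\lambda_m\rfloor-j_0+1\big)\ge\sum_m\frac{\lfloor\log_2\lambda_m\rfloor+2}{j_0+2}\ge\frac T{j_0+2}.$$

Therefore

$$\psi\overset{(i)}{\ge}\frac\theta2\sum_{j\ge j_0}M(\theta j/2)\overset{(ii)}{\ge}\frac\theta2\Big(\frac{c_1}{j_0+2}-2C_22^{-j_0}\Big)T\overset{(iii)}{\gtrsim}V.$$

Here (i) uses (7) and the monotonicity of $M$, (ii) uses Lemma A.8 with $L=2^j$, and (iii) uses the choice of $j_0$ and Lemma A.5. ∎

### A.4 Proof of (2)

For every $h_0>0$, Fubini's theorem gives

$$\int_{\mathcal X}\int_0^{h_0}h^{2\nu}\mu(B(x,h))\,\frac{dh}{h^{d+1}}\,dx\lesssim|\mu|\,h_0^{2\nu}.\tag{8}$$

Suppose that $|\mu|<1$. Then (8) gives $W\lesssim|\mu|$, and the scales $h\in[\sqrt d,2\sqrt d]$ give $W\gtrsim|\mu|$. Lemma A.1 shows that $\psi\asymp W$.

Suppose that $|\mu|\ge1$. By (1), it suffices to prove $W\asymp V$. We split the integral defining $W$ into three ranges.

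- For $h\ge r(x)$, the minimum equals $1$. Since $r\le\sqrt d$, this range contributes $\asymp V$.
- The range $r(x)/2<h<r(x)$ contributes $\lesssim V$.
- The range $h\le r(x)/2$ occurs only for $x\in G$. By Lemma A.2 and Fubini's theorem, it contributes $\lesssim\int_E\int_0^{r(z)}h^{2\nu-1}dh\,\mu(dz)\lesssim V$.

This completes the proof of Theorem 3.2. ∎

### A.5 Proof of Theorem 3.3

Constants may now depend on $\rho$. On $(0,\infty)$, the function $\Lambda$ is positive, continuous and nonincreasing, and $\Lambda(h)\le h^{-d}$. This gives the existence and uniqueness of $h_n\in(0,1]$. It also shows that the infimum in the theorem lies between $\Lambda(h_n)$ and $2\Lambda(h_n)$.

**Upper bound.** Let $X$ consist of at most $n$ observations in $\mathcal S$. The integrand of (2) vanishes for $h<\operatorname{dist}_{\mathcal S}(x)$, so the scales $h\ge h_n$ contribute at most $\Lambda(h_n)/d$. By (8), the smaller scales contribute $\lesssim nh_n^{2\nu}=\Lambda(h_n)$.

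**Lower bound.** Put $\bar r=\max\{h_n,\operatorname{dist}_{\mathcal A},\operatorname{dist}_{\mathcal S}\}$. Choose a maximal family of disjoint balls $B(x_i,\bar r(x_i)/4)$, $i=1,\dots,m$, with centers in $\mathcal X$. Each contributes $\gtrsim1$ to $\int_{\mathcal X}\bar r^{-d}$. Hence $m\le C\Lambda(h_n)=Cnh_n^{2\nu}$.

If $2C\max\{1,\rho^2\}\,h_n^{2\nu}\ge1$, then $\Lambda(h_n)\le h_n^{-d}\lesssim1$, and a single observation suffices by Lemma A.1.

Otherwise $m\le n$. For each $i$, observe a point $z_i\in\mathcal S$ nearest to $x_i$ exactly $\lfloor n/m\rfloor$ times. Each $z_i$ then has precision at least $h_n^{-2\nu}/(2C\rho^2)\ge1$.

By maximality, every $x\in\mathcal X$ satisfies $|x-x_i|\le(\bar r(x)+\bar r(x_i))/4$ for some $i$. Since $\bar r$ is $1$-Lipschitz, this gives $\bar r(x_i)\le\frac53\bar r(x)$ and $|x-z_i|\le3\bar r(x)$. Thus

$$h_X(x)\le\max\{3\bar r(x),(2C\rho^2)^{1/(2\nu)}h_n\}\lesssim\bar r(x),$$

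and (1) yields $\psi_{\mathcal A}(X)\gtrsim\Lambda(h_n)$.

**Unlimited data.** Take $\rho=1$. Data processing gives $\gamma_{\mathcal A,\mathcal S}(n)\le\mathrm I(f_{\mathcal A};f_{\mathcal S})$. Repeated observation of finite subsets of $\mathcal S$, with lower semicontinuity of mutual information, gives equality in the limit. Since $nh_n^{2\nu}\le h_n^{-d}$, we have $h_n\to0$. Monotone convergence gives $\Lambda(h_n)\to\Lambda(0)$. ∎

## B Other Kernels

**Gaussian kernel.** Every function in its RKHS is real analytic. If $\mathcal A$ has an interior point, only the zero function vanishes on $\mathcal A$, so $f_{\mathcal A}$ determines $f$. Hence $\gamma_{\mathcal A,\mathcal S}(n)=\gamma_{\mathcal S,\mathcal S}(n)$, however far apart the sets are.

**$\ell_1$-Laplace kernel.** Let $k(z)=e^{-\|z\|_1}$ in the plane, with $\mathcal A=\{0\}\times[0,1]$ and $\mathcal S=\{1\}\times[0,1]$. The product structure gives

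$$f(1,\cdot)=e^{-1}f(0,\cdot)+\sqrt{1-e^{-2}}\,\tilde f,$$

where $\tilde f$ is an independent copy of $f(0,\cdot)$. For a design in $\mathcal S$, let $\sigma_i$ be the eigenvalues of its kernel matrix divided by $\rho^2$. Then

$$\psi_{\mathcal A}(X)=\frac12\sum_i\log\frac{1+\sigma_i}{1+(1-e^{-2})\sigma_i}\ge\frac{e^{-2}}2\sum_i\frac{\sigma_i}{1+\sigma_i}.$$

Take $m=\lfloor\sqrt n\rfloor$ sites with spacing $1/m$, and observe each $m$ times. The eigenvalues of the Toeplitz matrix $(e^{-|i-j|/m})$ are at least $\tanh(1/(2m))$, the minimum of its symbol. So $m$ of the $\sigma_i$ are bounded below by a positive constant, and $\gamma_{\mathcal A,\mathcal S}(n)\gtrsim\sqrt n$. For the Matérn kernel $e^{-\|z\|_2}$, the same pair has bounded capacity by Theorem 3.3.
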